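\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\paragraph{Proof:}}{\hfill$\Box$\medskip}

\newcommand{\mbfx}{\mathbf{x}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tP}{\widetilde{P}}
\newcommand{\fail}{\mathrm{fail}}

\begin{document}

\title{Inapproximability of Best Responses in Adaptive Search\\ for Multiple Objects with Applications to Decision Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the best response problem of a Searcher who must find $k$ objects hidden in boxes according to an explicitly listed distribution, and who may adapt her search to what she sees. For every sufficiently large fixed $k$, we prove that the minimum expected cost is NP-hard to approximate within a factor $\Omega(\log k)$, even for unit costs and a distribution that is uniform on its support. A greedy rule achieves the factor $4k$. For maximizing the probability of finishing by a deadline, with unit costs and fixed $k$, we show that the best factor achievable in polynomial time is $2^{\Theta(k)}$, unless $\mathrm{P}=\mathrm{NP}$. We then apply our reduction to two open problems outside search games: the optimal decision tree problem with a uniform prior, and the cost minimization version of Pandora's box problem with correlated values and fully adaptive policies. Both are NP-hard to approximate within any constant.
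\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose a Hider places $k$ objects in $k$ distinct boxes out of $n$. A Searcher opens the boxes one at a time, paying $c_i$ for box $i$, until she has every object. \cite{Lidbetter13} solved the zero-sum game in which the payoff is her total cost. The solution is the same whether she must fix an order in advance or may adapt to what she finds.

\cite{HLP} gave a general method for solving search games, which requires an exact or approximate {\em best response oracle}: an algorithm that finds a good search against a known hiding distribution. They observed that the method could not be applied to Lidbetter's game, because the complexity of the best response problem was unknown for $k\ge2$, and they posed this as an open problem. Their question is worded in terms of a fixed order, and much is now known about that version. It is NP-hard for $k=2$ \citep{Farhadi}. It is also a special case of the scheduling problem $1|prec|\sum w_jC_j$, so it has a $2$-approximation for every $k$ \citep{CM99}.

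This paper concerns the adaptive Searcher. When the hiding places are correlated, each box she opens is a clue to the others, and a best response is a decision tree. We ask whether there is still an oracle whose approximation factor does not depend on $k$.

We show that there is not, unless $\mathrm{P}=\mathrm{NP}$. For every sufficiently large fixed $k$, the minimum expected cost is NP-hard to approximate within a factor $\Omega(\log k)$ (Theorem~\ref{thm:main}). This holds when all costs are $1$ and the Hider chooses uniformly from an explicit list of $k$-sets. The best upper bound we have in terms of $k$ alone is $4k$, so we do not determine the exact order of growth for this payoff. We do obtain a matching form of upper bound for the other usual payoff, the probability of finishing by a deadline. With unit costs and fixed $k$ we give a $2^k$-approximation (Theorem~\ref{thm:deadline}), and for large $k$ a factor $2^{\Omega(k)}$ is NP-hard.

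The lower bound also answers an older question. In the {\em uniform decision tree problem}, one of $m$ equally likely hypotheses must be identified using as few tests as possible on average. The problem was proved NP-hard by \cite{HR76}. To our knowledge it has remained open whether it has a constant factor approximation; see \cite{LLM20} and \cite{CGMT23}. We prove that every constant factor is NP-hard, even for binary tests (Theorem~\ref{thm:udt}). We prove the same for minimizing cost in Pandora's box problem with correlated values and fully adaptive policies (Theorem~\ref{thm:pandora}).

\subsection{Example: Rooms and Vaults}
\label{sec:example}

We first describe informally the kind of distribution that makes the problem hard. The boxes are arranged in $d$ identical {\em rooms}. The Hider picks half of the rooms at random and leaves a few objects in each, in a random pattern taken from a known list. There is also one {\em vault} of boxes for each possible choice of the occupied rooms, and one last object goes in a random box of the corresponding vault. There are far too many vaults to try them all, so the Searcher needs to know exactly which rooms are occupied.

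Suppose some $K$ boxes of a room meet every pattern. A Searcher who knows these boxes can classify all the rooms at cost $dK$. Finding them is a set cover problem. Using the greedy algorithm for set cover, she can choose $sK$ boxes that meet all but a fraction $e^{-s}$ of the patterns. This is good enough to find an object in an occupied room at expected cost $O(K)$. But when a room appears empty, a probability of about $e^{-s}$ may remain that it is not.

These small doubts multiply. About $d/2$ rooms appear empty, so her best guess at the vault is right with probability roughly $(1-e^{-s})^{d/2}$. This is negligible until $s$ has order $\log d$. The number of possible hiding arrangements is exponential in $d$, but it is polynomial in the size of a room when $d$ is fixed.

\subsection{Overview of Paper}
\label{sec:overview}

In Section~\ref{sec:hard} we turn the example into a reduction. Its only input from complexity theory is the set cover construction of \cite{LY94}, applied to the label cover problem. The closest earlier reductions are those of \cite{CPRAM}. They proved that decision trees with an {\em arbitrary} prior are hard to approximate within $\Omega(\log m)$, using a single very likely hypothesis that can be confirmed only by a set cover. An empty room plays a similar part here. For the uniform prior they obtained the factors $2-\varepsilon$ for binary tests and $4-\varepsilon$ for general tests. The logarithmic price of getting many unreliable bits right at once is familiar from noisy decision trees \citep{FRPU} and from direct sum theorems \citep{BB19}. In our setting the observations are exact, and the noise comes from the hardness of set cover.

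In Section~\ref{sec:alg} we give the upper bounds. For expected cost, a factor $O(\log(km))$ is known for distributions supported on $m$ sets, from work on adaptive submodular covering \citep{GHKL,NKN20}. The factor $4k$ is a simple consequence of the greedy bound for min-sum set cover. For the deadline payoff we round a linear program of the type introduced by \cite{SA90}.

Section~\ref{sec:app} applies the results to the search game itself, to decision trees and to Pandora's box problem. Two proofs that follow standard lines are in the Appendix.

\section{Preliminaries}
\label{sec:prelim}

The boxes form the set $[n]=\{1,\ldots,n\}$ and have positive integer costs $c_i$. The Hider's pure strategies form a family $\cH$ of $m$ distinct $k$-element subsets of $[n]$, given as a list. If he chooses $H$, the boxes of $H$ are {\em occupied}. A mixed strategy $\mbfx$ is a rational probability vector indexed by $\cH$.

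A {\em policy} $\pi$ names an unopened box after every sequence of answers ``occupied'' or ``empty'', until no boxes remain. The {\em search cost} $C(H,\pi)$ is the total cost of the boxes opened up to and including the last box of $H$. An algorithm that outputs a policy need only list the part reached by sets in $\cH$, which is a tree with $O(mn)$ nodes. Randomization does not help the Searcher against a fixed $\mbfx$.

We consider two best response problems.
\begin{itemize}
\item In COST, we are given $\mbfx$ and seek a policy minimizing $C(\mbfx,\pi)=\sum_H x_HC(H,\pi)$.
\item In DEADLINE, we are also given an integer $B$, and seek a policy maximizing the probability that $C(H,\pi)\le B$ when $H$ is drawn from $\mbfx$.
\end{itemize}
An {\em $\alpha$-approximation} returns a policy whose expected cost is at most $\alpha$ times the minimum, or whose probability of success is at least $1/\alpha$ times the maximum, respectively. When we say that $k$ is fixed, the exponent of a polynomial running time may depend on $k$. Logarithms are to base $2$.

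A hypergraph $(V,\cE)$ is {\em $f$-uniform} if its edges are distinct $f$-element subsets of $V$. Two vertices are {\em neighbors} if some edge contains both. We use the hardness of set cover in the following form, which is derived from label cover in the Appendix.

\begin{lemma}\label{lem:cover}
For every integer $s\ge1$ there is an integer $f=f(s)$, with $3\le f\le(2s)^{O(1)}$, such that the following holds. Given $s$ and a 3SAT formula of size $N$, one can construct in time $N^{O(\log 2s)}2^{O(f)}$ an $f$-uniform hypergraph $(V,\cE)$ and an integer $K\ge2f$ with these properties.
\begin{enumerate}
\item[(a)] Every vertex has at most $K$ neighbors.
\item[(b)] If the formula is satisfiable, some set of $K$ vertices meets every edge.
\item[(c)] If it is not, every set of at most $sK$ vertices is disjoint from at least a fraction $2^{-4s-2}$ of the edges.
\end{enumerate}
\end{lemma}

\section{Hardness of the Best Response Problem}
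\label{sec:hard}

We describe the construction, analyze it for satisfiable and unsatisfiable formulas, and then choose the parameters.

Fix an integer $T\ge1$. Apply Lemma~\ref{lem:cover} with $s=8T$ to obtain $f$, $(V,\cE)$ and $K$. Let $k\ge2f+1$, and put
\begin{equation}\label{eq:params}
\delta=2^{-32T-2},\qquad d=4\left\lfloor\frac{k-1}{2f}\right\rfloor,\qquad B=2dK.
\end{equation}
Then $d\ge4$ and $(k-1)/f\le d\le k$. Every box has cost $1$, and there are three kinds of boxes.
\begin{enumerate}
\item There are $d$ rooms, each consisting of one box for every vertex of $V$.
\item For each $D\subseteq[d]$ with $|D|=d/2$, there is a vault of $K$ boxes, called vault $D$.
\item There are $k-1-fd/2$ spare boxes. This number is non-negative and less than $2f$.
\end{enumerate}
The Hider makes the following choices, uniformly at random.
\begin{enumerate}
\item He chooses $D\subseteq[d]$ with $|D|=d/2$.
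\item Independently for each $j\in D$, he chooses an edge of $\cE$ and occupies the corresponding $f$ boxes of room $j$. The other rooms stay empty.
\item Independently of the above, he chooses $w\in[K]$ and occupies box $w$ of vault $D$. We call the object in this box the {\em prize}.
\end{enumerate}
He also occupies all the spare boxes, so that there are exactly $k$ objects. Different choices give different sets of boxes. The resulting strategy $\mbfx$ is therefore uniform on a family $\cH$ of size
\[
m=\binom{d}{d/2}\,|\cE|^{d/2}K.
\]
The whole instance can be written down in time
\begin{equation}\label{eq:size}
\left(N^{\log 2T}\,2^f\right)^{O(k)},
\end{equation}
which is polynomial in $N$ when $T$ and $k$ are fixed. Also $k\le fd/2+2f\le B$.

\begin{lemma}\label{lem:yes}
If the formula is satisfiable, there is a policy $\pi$ with $C(H,\pi)\le B$ for every $H\in\cH$.
\end{lemma}

\begin{proof}
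In each room, open the $K$ boxes given by Lemma~\ref{lem:cover}(b). An object is found in room $j$ exactly when $j\in D$, so this reveals $D$. In each occupied room, take one box found to be occupied and open its neighbors. By Lemma~\ref{lem:cover}(a), this finds the rest of that room's objects at cost at most $K$. Finally, open vault $D$ and the spare boxes. The total cost is at most
\[
dK+\frac d2K+K+2f\le\left(\frac{3d}2+2\right)K\le B.
\]
\end{proof}

For unsatisfiable formulas, we first show that the Searcher cannot identify $D$, however she divides her effort among the rooms.

\begin{lemma}\label{lem:guess}
Suppose the formula is unsatisfiable. Consider a deterministic procedure that adaptively opens at most $TB$ boxes in the rooms and then names a subset of $[d]$. It names $D$ with probability at most $(d+1)(1+\delta)^{-d/4}$.
\end{lemma}

\begin{proof}
Consider an auxiliary experiment, with probabilities denoted by $P_0$, in which the rooms are filled independently. Each room is empty with probability $1/2$, and otherwise holds a uniformly random edge. Let $D$ be the set of occupied rooms. Conditional on $|D|=d/2$, the rooms have the same distribution as under $\mbfx$. Since $d/2$ is the most likely value of $|D|$,
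\begin{equation}\label{eq:half}
P_0(|D|=d/2)\ge\frac1{d+1}.
\end{equation}

View the procedure as a decision tree, and fix a leaf that is reached by at least one outcome with $|D|=d/2$. The leaf specifies, for each room, a set of opened boxes and their contents. An outcome reaches the leaf exactly when every room agrees with its specification. Hence the rooms are independent under $P_0$ conditional on reaching the leaf.

Call a room {\em doubtful} at this leaf if at most $8TK$ of its boxes have been opened and all of them were empty. At least $d/2$ rooms have yielded no object, by the choice of the leaf. At most $TB/(8TK)=d/4$ rooms have had more than $8TK$ boxes opened. So at least $d/4$ rooms are doubtful.

The observations in a doubtful room have probability $1$ if the room is empty. By Lemma~\ref{lem:cover}(c), they have some probability $\theta\in[\delta,1]$ if it is occupied. The conditional probabilities that the room is empty and that it is occupied are therefore $1/(1+\theta)$ and $\theta/(1+\theta)$. Both are at most $1/(1+\delta)$. By conditional independence, the set named at this leaf equals $D$ with conditional probability at most $(1+\delta)^{-d/4}$.

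Summing over all such leaves gives
\[
P_0\big(\text{the procedure names $D$, and }|D|=d/2\big)\le(1+\delta)^{-d/4}.
\]
The lemma follows on dividing by $P_0(|D|=d/2)$ and using~(\ref{eq:half}).
\end{proof}

The Searcher may also open boxes in the vaults as she goes, and learn from finding them empty. The next lemma accounts for this.

\begin{lemma}\label{lem:no}
Suppose the formula is unsatisfiable. Then against $\mbfx$, every policy finds the prize within its first $TB$ steps with probability at most
\begin{equation}\label{eq:rho}
\rho=2Td(d+1)\,2^{-\delta d/4}.
\end{equation}
\end{lemma}

\begin{proof}
Fix a policy. Consider a fictitious run in which every vault box is reported empty and all other answers are truthful. The real and fictitious runs open the same boxes up to and including the step at which the prize box is opened. So it is enough to bound the probability that the fictitious run opens the prize box within $TB$ steps.

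The fictitious run is determined by the contents of the rooms, and does not depend on $w$. Fix $t\le TB$. Consider the procedure that simulates the fictitious run up to step $t$ and names the vault containing the $t$th box, or names an arbitrary set if that box is not in a vault. This procedure needs to open only boxes in the rooms. By Lemma~\ref{lem:guess}, the $t$th box lies in vault $D$ with probability at most $(d+1)(1+\delta)^{-d/4}$. Given that it does, it is the prize box with probability $1/K$, because $w$ is uniform and independent of the rooms.

A union bound over $t$ gives a probability of at most
\[
\frac{TB}{K}(d+1)(1+\delta)^{-d/4}.
\]
This is at most $\rho$, since $TB/K=2Td$ and $1+\delta\ge2^\delta$ for $\delta\in[0,1]$.
\end{proof}

We now choose $T$, in one way for each payoff.

\begin{theorem}\label{thm:main}
There are absolute constants $a>0$ and $k_0$ such that, for every fixed $k\ge k_0$, it is NP-hard to approximate
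\begin{enumerate}
\item[(i)] COST within a factor $a\log k$;
\item[(ii)] DEADLINE within a factor $2^{ak}$.
\end{enumerate}
Both statements hold when all costs are $1$ and $\mbfx$ is uniform on $\cH$.
\end{theorem}

\begin{proof}
For (i), take
\begin{equation}\label{eq:T}
T=\left\lfloor\frac{\log k}{64}\right\rfloor.
\end{equation}
Then $f\le(\log k)^{O(1)}$, so for large $k$ we have $T\ge1$ and $k\ge2f+1$. Also $\delta\ge k^{-1/2}/4$ and $d\ge(k-1)/f$, which give $\delta d\ge\sqrt k/(\log k)^{O(1)}$. The factor $2Td(d+1)$ in~(\ref{eq:rho}) is at most polynomial in $k$. Hence $\rho\le1/2$ for all sufficiently large $k$.

If the formula is satisfiable, the minimum expected cost is at most $B$, by Lemma~\ref{lem:yes}. Otherwise, by Lemma~\ref{lem:no}, every policy pays more than $TB$ with probability at least $1/2$, so its expected cost exceeds $TB/2$. An approximation within the factor $T/2$ would distinguish the two cases, and $T/2=\Omega(\log k)$.

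For (ii), take $T=1$ and use the deadline $B$. Now $f$ and $\delta$ are absolute constants and $d=\Theta(k)$, so $\rho\le2^{-\Omega(k)}$ for large $k$. The maximum probability of success is $1$ if the formula is satisfiable, and at most $\rho$ otherwise.
\end{proof}

Theorem~\ref{thm:main} says nothing about small $k$. The case of two objects, which \cite{HLP} singled out, can be handled directly. The proof is in the Appendix.

\begin{proposition}\label{prop:two}
There is an $\varepsilon>0$ such that COST is NP-hard to approximate within $1+\varepsilon$ for $k=2$, even when all costs are $1$ and $\mbfx$ is uniform on $\cH$.
\end{proposition}

\section{Approximate Best Response Oracles}
\label{sec:alg}

\subsection{Greedy Approach for Expected Cost}

In the {\em min-sum set cover} problem we are given a distribution over non-empty sets of boxes, and we seek an order that minimizes the expected cost of reaching the first box of the random set. The greedy order always takes a box with the largest ratio of newly covered probability to cost. Its expected cost is at most $4$ times the minimum. See \cite{FLT} for unit costs, and \cite{MBMW} for general costs.

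Consider the policy that always opens a box maximizing the conditional probability of being occupied, given all answers so far, divided by its cost. It can be computed in time polynomial in the size of the input.

\begin{proposition}\label{prop:greedy}
For arbitrary costs and every $k$, this policy is a $4k$-approximation for COST.
\end{proposition}

\begin{proof}
Let $\pi^*$ be optimal. Divide the greedy search into $k$ phases, each ending when an object is found. Condition on the history at the start of a phase, and let $Q$ be the set of occupied boxes already found. During the phase, the policy follows the greedy order for min-sum set cover with the random set $H\setminus Q$.

Now run $\pi^*$, answering ``occupied'' exactly for the boxes of $Q$. This gives a fixed order of the boxes. For every $H$ consistent with the history, the run of $\pi^*$ on $H$ follows this order up to and including its first box of $H\setminus Q$. So the order reaches $H\setminus Q$ at cost at most $C(H,\pi^*)$. The conditional expected cost of the phase is therefore at most $4$ times the conditional expectation of $C(H,\pi^*)$. Averaging over histories and summing over the phases gives $4k\,C(\mbfx,\pi^*)$.
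\end{proof}

\subsection{Linear Programming Approach for a Deadline}

In this subsection $k$ is fixed and all costs are $1$, so we may assume $B\le n$. We describe a policy by two kinds of variables.
\begin{itemize}
\item For each subset $Q$ of a member of $\cH$ and each $t\in[B]$, let $X_{Q,t}\in[n]$ be the box opened at step $t$ when exactly the boxes of $Q$ are reported occupied.
\item For each $H\in\cH$, let $Y_H=\fail$ if the policy misses the deadline against $H$. Otherwise, let $Y_H:H\to[B]$ be the injective map giving the step at which each box of $H$ is opened.
\end{itemize}
The variables of any policy obey the following rule, for all $Q\subseteq H\in\cH$:
\begin{equation}\label{eq:rule}
\text{if } Y_H\ne\fail,\quad \{i':Y_H(i')<t\}\subseteq Q\quad\text{and}\quad Y_H(i)=t,\quad\text{then } X_{Q,t}=i.
\end{equation}
Indeed, under these conditions the runs on $Q$ and on $H$ receive the same answers before step $t$.

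The linear program has, for each set of at most $k+1$ of these variables, an unknown probability distribution over their joint values. We write $\tP$ for probabilities under these local distributions.

\vspace{6pt}\hrule\vspace{6pt}
{\bf\noindent LP:} Maximize $\sum_{H\in\cH}x_H\,\tP(Y_H\ne\fail)$\\[3pt]
subject to\\[3pt]
\mbox{\quad}(1) every two local distributions have the same marginal on their common variables;\\[3pt]
\mbox{\quad}(2) every assignment that violates~(\ref{eq:rule}) has probability $0$.
\vspace{6pt}\hrule\vspace{12pt}

For fixed $k$, the LP has polynomial size. Every policy gives a feasible solution consisting of point masses, so the optimal value of the LP is at least the maximum probability of success. By constraint (1), $\tP$ is well defined for any event involving at most $k+1$ variables.

We turn an optimal solution into a randomized search. The search keeps the set $Q$ of occupied boxes found so far, and a conjunction $E$ of at most $|Q|$ equations with $\tP(E)>0$. Initially both are empty. For $t=1,\ldots,B$, as long as $|Q|<k$, it does the following.
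\begin{enumerate}
\item Draw a box $i$ with probability $q_i=\tP(X_{Q,t}=i\mid E)$, and open it unless it is already open.
\item If $i$ is occupied and $i\notin Q$, toss a fair coin. On heads, add the equation $X_{Q,t}=i$ to $E$. Then, whatever the result of the toss, add $i$ to $Q$.
\end{enumerate}
The coin guesses whether the object just found is one that the relaxed policy intended to find at this step. It is tossed at most $k$ times.

\begin{theorem}\label{thm:deadline}
For unit costs and every fixed $k$, DEADLINE has a deterministic polynomial time $2^k$-approximation. Hence, unless $\mathrm{P}=\mathrm{NP}$, the best factor achievable in polynomial time for unit costs and fixed $k$ is $2^{\Theta(k)}$ as $k$ grows.
\end{theorem}

\begin{proof}
Fix the true set $H$. For $Q\subseteq H$, let $G(Q,t)$ be the event that $Y_H\ne\fail$ and $\{i:Y_H(i)<t\}\subseteq Q$. This event involves only the variable $Y_H$, and it grows with $Q$. If the search is in state $(Q,E)$ just before step $t$, put
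\[
\Phi_t=2^{|Q|}\,\tP\big(G(Q,t)\mid E\big).
\]
At most $k+1$ variables are involved, so $\Phi_t$ is well defined. We claim that the expectation of $\Phi_{t+1}$, given the current state, is at least $\Phi_t$.

If $Q=H$, the state no longer changes and $G(H,t)$ does not depend on $t$, so the claim holds. Suppose $|Q|<k$. Then $E$, $X_{Q,t}$ and $Y_H$ together involve at most $k+1$ variables, so we may calculate within one local distribution. The event $G(Q,t)$ is the disjoint union of
\[
G_0=G(Q,t+1)\qquad\text{and}\qquad G_i=G(Q,t)\cap\{Y_H(i)=t\},\quad i\in H\setminus Q.
\]
For each $i\in H\setminus Q$, both $G_0$ and $G_i$ are contained in $G(Q\cup\{i\},t+1)$. By~(\ref{eq:rule}), $G_i$ implies $X_{Q,t}=i$. In particular, $\tP(G_i\mid E)=0$ if $q_i=0$.

There are three kinds of outcome for step $t$.
\begin{itemize}
\item The box drawn is not in $H\setminus Q$. Then $\Phi_{t+1}=2^{|Q|}\tP(G_0\mid E)$.
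\item A box $i\in H\setminus Q$ is drawn and the coin shows tails, which has probability $q_i/2$. Then $\Phi_{t+1}\ge2^{|Q|+1}\tP(G_0\mid E)$.
\item A box $i\in H\setminus Q$ is drawn and the coin shows heads, which has probability $q_i/2$. Then
\[
\Phi_{t+1}\ge2^{|Q|+1}\tP(G_i\mid E,\ X_{Q,t}=i)=2^{|Q|+1}\tP(G_i\mid E)/q_i.
\]
\end{itemize}
The first two kinds together contribute at least $2^{|Q|}\tP(G_0\mid E)$ to the expectation. The third contributes at least $2^{|Q|}\sum_{i\in H\setminus Q}\tP(G_i\mid E)$. These two quantities sum to $\Phi_t$, which proves the claim.

At the start, $\Phi_1=\tP(Y_H\ne\fail)$. At the end, $G(Q,B+1)$ is empty unless $Q=H$. So $\Phi_{B+1}=0$ if the search has failed, and $\Phi_{B+1}\le2^k$ otherwise. The search therefore succeeds against $H$ with probability at least $2^{-k}\tP(Y_H\ne\fail)$. Averaging over $H$ gives at least $2^{-k}$ times the value of the LP.

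It remains to remove the randomness. For fixed $k$ there are polynomially many triples $(Q,E,t)$. For each $H$, the probability of success from each triple with $Q\subseteq H$ can be computed by backward recursion. Build the policy from the root. At each node, choose a box with $q_i>0$ and a result for the coin so as to maximize the $\mbfx$-weighted probability of success over the sets $H$ that reach the node, assuming that later steps are randomized. The maximum is at least the average, so the overall probability of success never decreases. At most $m$ nodes are reached at each depth, so this takes polynomial time.

The second statement follows from the first and Theorem~\ref{thm:main}(ii).
\end{proof}

\section{Applications to Search Games and Decision Trees}
\label{sec:app}

Throughout this section we use the instances of Section~\ref{sec:hard} with $k$ large and $T$ given by~(\ref{eq:T}), so that $\rho\le1/2$.

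\subsection{Searching for Multiple Objects with a Restricted Hider}

Let MULTI be the zero-sum game in which the Hider chooses $H\in\cH$, the Searcher chooses a policy $\pi$, and the payoff is $C(H,\pi)$. When $\cH$ contains all $k$-sets, this is the game solved by \cite{Lidbetter13}. A smaller family models restrictions on which locations can be used together. In the terminology of \cite{HLP}, MULTI amounts to a regret version of Lidbetter's game in which every row is multiplied by $0$ or $1$.

If the value is $V^*$, a Searcher strategy is {\em $\alpha$-optimal} if it guarantees an expected payoff of at most $\alpha V^*$. A Hider strategy is $\alpha$-optimal if it guarantees at least $V^*/\alpha$. \cite{HLP} prove that, in a game with positive payoffs and polynomially many strategies for the maximizer, an $\alpha$-approximate best response oracle yields $\alpha(1+\varepsilon)$-optimal strategies for both players in polynomial time, for fixed $\alpha$ and $\varepsilon>0$.

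A hard best response problem need not make a game hard, as the unrestricted game shows. For MULTI, however, the lower bound carries over.

\begin{theorem}\label{thm:game}
For every fixed $k\ge k_0$, it is NP-hard to approximate the value of MULTI within a factor $a\log k$, even with unit costs. For every fixed $k$ and $\varepsilon>0$, there is a polynomial time algorithm that computes $4k(1+\varepsilon)$-optimal strategies for both players.
\end{theorem}

\begin{proof}
If the formula is satisfiable, the policy of Lemma~\ref{lem:yes} pays at most $B$ against every $H$, so $V^*\le B$. Otherwise the uniform hiding strategy guarantees more than $TB/2$, by Lemma~\ref{lem:no}. The algorithm is obtained by using Proposition~\ref{prop:greedy} as the oracle in the result just quoted.
\end{proof}

\subsection{Uniform Decision Trees}

An instance of the uniform decision tree problem, UDT, consists of $m$ hypotheses and a list of binary tests, with a table giving the result of every test under every hypothesis. Any two hypotheses are separated by some test. The aim is to find a decision tree that identifies the hypothesis and minimizes the average number of tests used.

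The greedy algorithm has approximation factor $O(\log m)$ \citep{KPB99,AH12}. \cite{LLM20} improved this to $O(\log m/\log\log m)$. They also gave, for each $\beta\in(0,1)$, an $O(1/\beta)$-approximation running in time $2^{\widetilde O(m^\beta)}$. The next theorem is consistent with that algorithm, because the exponent in~(\ref{eq:size}) grows with the factor being ruled out.

\begin{theorem}\label{thm:udt}
UDT is NP-hard to approximate within any constant factor. Moreover, there is an $a'>0$ such that UDT has no polynomial time approximation with factor $a'\log\log m$ for all large $m$, unless every problem in NP can be solved in time $2^{(\log N)^{O(1)}}$ on inputs of size $N$.
\end{theorem}

\begin{proof}
Take the sets in $\cH$ as hypotheses. For each box, take the test that asks whether it is occupied. A policy that has found all $k$ objects has identified $H$. So if the formula is satisfiable, the optimal average number of tests is at most $B$.

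Conversely, a tree that identifies $H$ gives a policy that finds all the objects with at most $k$ further openings. So if the formula is unsatisfiable, the optimal average exceeds
\[
TB/2-k\ge(T/2-1)B.
\]
By taking $k$ to be a large enough constant, we can make $T/2-1$ exceed any given constant. This proves the first statement.

For the second, take $T=\lceil\log\log N\rceil$ and $k=2^{64T}=(\log N)^{O(1)}$. By~(\ref{eq:size}), the construction takes time $2^{(\log N)^{O(1)}}$. In particular, $\log\log m=O(\log\log N)$, so the gap $T/2-1$ is $\Omega(\log\log m)$.
\end{proof}

\subsection{Pandora's Box with Correlations}

In this problem each box has an opening cost and contains a non-negative value. The vector of values is drawn from an explicitly listed distribution. The decision maker opens boxes adaptively, observing their values, and may stop at any time after the first. She pays her opening costs plus the smallest value seen, and wishes to minimize the expected payment. We call this problem PANDORA.

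\cite{CGTTZ} obtained a constant factor relative to policies whose order of opening is fixed in advance. \cite{CGMT23} showed that the existence of a constant factor relative to the best fully adaptive policy is equivalent to the corresponding question for uniform decision trees. Our construction gives a direct proof that no such factor is achievable unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}\label{thm:pandora}
It is NP-hard to approximate the optimal fully adaptive policy for PANDORA within any constant factor. This holds when all opening costs are $1$, the distribution is uniform on its support, and only three different values occur.
\end{theorem}

\begin{proof}
For each $H\in\cH$, give the prize box the value $0$, every other occupied box the value $TB$, and every empty box the value $TB+1$. The prize box is the only occupied vault box, so seeing the value of a given box is equivalent to seeing whether it is occupied.

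If the formula is satisfiable, Lemma~\ref{lem:yes} gives a payment of at most $B$. Any run that does not find the prize within $TB$ steps pays at least $TB$. So if the formula is unsatisfiable, Lemma~\ref{lem:no} gives an expected payment of at least $TB/2$. Finally, $T$ can be any sufficiently large constant.
\end{proof}

\section{Conclusion}

Unless $\mathrm{P}=\mathrm{NP}$, adaptive search for several objects has no polynomial time best response oracle whose approximation factor is independent of the number of objects. In our instances the difficulty lies in becoming sure that many places are empty. The same difficulty rules out constant factors for uniform decision trees and for Pandora's box problem with correlations.

Two gaps remain for expected cost. For fixed $k$, the best factor lies between $\Omega(\log k)$ and $4k$. For UDT, under the assumption of Theorem~\ref{thm:udt}, it lies between $\Omega(\log\log m)$ and $O(\log m/\log\log m)$. It would also be interesting to extend Theorem~\ref{thm:deadline} to arbitrary costs.

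\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:cover}}

A {\em label cover} instance consists of a bipartite multigraph with sides $U$ and $W$, an alphabet $\Sigma$, and a map $\varphi_e:\Sigma\to\Sigma$ for each of its edges $e=(u,v)$, where $u\in U$ and $v\in W$. To avoid confusion with the hypergraph, we call these edges {\em constraints}. A labeling $\ell:U\cup W\to\Sigma$ satisfies $e$ if $\varphi_e(\ell(u))=\ell(v)$.

We use the following standard consequence of the PCP theorem \citep{ALMSS} and the parallel repetition theorem \citep{Raz98}; see \cite{Feige98} for the regularity. For $\gamma\in(0,1/2]$, a 3SAT formula of size $N$ can be transformed in time $N^{O(\log(1/\gamma))}$ into a label cover instance that is regular on each side. The size of $\Sigma$ depends only on $\gamma$ and is at most $(1/\gamma)^{O(1)}$. If the formula is satisfiable, some labeling satisfies all constraints. Otherwise, no labeling satisfies more than a fraction $\gamma$ of them.

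We may assume $|U|=|W|$. To arrange this, make $|W|$ copies of each vertex of $U$ and $|U|$ copies of each vertex of $W$, and repeat every constraint between all pairs of copies of its ends. Choosing a random copy of each vertex shows that the largest satisfiable fraction is unchanged.

\begin{proof}
Take $\gamma=1/(16s^2)$ and $f=2|\Sigma|+1$. The hypergraph has a {\em label vertex} $(z,b)$ for each $z\in U\cup W$ and $b\in\Sigma$. For each constraint $e=(u,v)$ and each function $\omega:\Sigma\to\{0,1\}$, form the set
\[
\{(u,b):\omega(\varphi_e(b))=0\}\ \cup\ \{(v,b):\omega(b)=1\}.
\]
For every $b$, this set contains $(u,b)$ or $(v,\varphi_e(b))$, so it is non-empty. It has at most $f-1$ elements. Add new vertices, used nowhere else, to bring its size to $f$. The resulting sets are distinct, and they are the edges.

Suppose this hypergraph has $M\ge f$ vertices. Replace the label cover instance by $2M$ disjoint copies of itself, and the hypergraph likewise. This preserves all the stated properties of the instance. From now on $U$ and $W$ refer to the enlarged instance. Put $K=|U|+|W|$. Then $K\ge2M\ge2f$. The neighbors of a vertex lie in its own copy, which proves (a).

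If $\ell$ satisfies every constraint, then the $K$ vertices $(z,\ell(z))$ meet every edge. This proves (b).

For (c), let $A$ be a set of at most $sK$ vertices. Replacing an added vertex by a label vertex of its edge can only enlarge the collection of edges met by $A$. So we may assume that $A$ consists of label vertices. Write $L_z=\{b:(z,b)\in A\}$.

By regularity, the average of $|L_u|+|L_v|$ over all constraints $(u,v)$ is $|A|/|U|\le2s$. Call a constraint {\em light} if this sum is at most $4s$. At least half of the constraints are light. Call $e=(u,v)$ {\em matched} if $\varphi_e(L_u)\cap L_v\ne\emptyset$. Label each $z$ independently by a uniformly random element of $L_z$, or arbitrarily if $L_z$ is empty. This satisfies each light matched constraint with probability at least $1/(|L_u||L_v|)\ge1/(4s^2)$. So light matched constraints form a fraction at most $4s^2\gamma=1/4$ of all constraints. At least a quarter of the constraints are therefore light and unmatched.

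For a light unmatched constraint $e=(u,v)$, a fraction at least $2^{-4s}$ of the functions $\omega$ equal $1$ on $\varphi_e(L_u)$ and $0$ on $L_v$. Each such $\omega$ gives an edge disjoint from $A$. Every constraint gives rise to the same number of edges, so (c) follows.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:two}}

There is a constant $\gamma>0$ for which the following problem is NP-hard \citep{BK99}. Given a graph of maximum degree $3$ and an integer $\tau_0$, decide whether its minimum vertex cover has size $\tau\le\tau_0$ or $\tau\ge(1+\gamma)\tau_0$. We pad the graph with isolated edges, an idea used by \cite{FLT} for min-sum vertex cover.

\begin{proof}
Let the graph have $e$ edges. We may assume $e/3\le\tau_0\le e$, since otherwise the answer is immediate. Add $L=\lceil2e/\gamma\rceil$ disjoint edges on new vertices. The boxes are the vertices, and $\cH$ is the set of all $e+L$ edges. Let $F(\pi)=\sum_{H\in\cH}C(H,\pi)$.

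Suppose $\tau\le\tau_0$. Open a minimum vertex cover of the original graph and then one end of each added edge, until an object is found. The second object can then be found with at most $3$ more openings. For this policy,
\[
F(\pi)\le(e+L)\tau_0+\frac{L(L+1)}2+3(e+L)\le\frac{L^2}2+\left(1+\frac\gamma2\right)L\tau_0+O(L).
\]

Suppose $\tau\ge(1+\gamma)\tau_0$. Take any policy, and consider the first $t$ boxes it opens when all answers are ``empty''. These boxes miss at least $\tau+L-t$ edges, since adding one end of each missed edge gives a vertex cover of the enlarged graph. Each missed edge has search cost greater than $t$. Hence
\[
F(\pi)\ge\sum_{t=0}^{\tau+L}(\tau+L-t)\ge\frac{(\tau+L)^2}2\ge\frac{L^2}2+(1+\gamma)L\tau_0.
\]
Since $\tau_0=\Theta(L)$, the ratio of the two bounds exceeds a constant greater than $1$ once $e$ is large. Instances with bounded $e$ can be solved directly.
\end{proof}

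\begin{thebibliography}{99}

\bibitem[Adler and Heeringa(2012)]{AH12}
Adler M, Heeringa B (2012) Approximating optimal binary decision trees. {\em Algorithmica} 62:1112--1121.

\bibitem[Arora et~al.(1998)]{ALMSS}
Arora S, Lund C, Motwani R, Sudan M, Szegedy M (1998) Proof verification and the hardness of approximation problems. {\em J. ACM} 45(3):501--555.

\bibitem[Berman and Karpinski(1999)]{BK99}
Berman P, Karpinski M (1999) On some tighter inapproximability results. {\em Proc. ICALP}.

\bibitem[Blais and Brody(2019)]{BB19}
Blais E, Brody J (2019) Optimal separation and strong direct sum for randomized query complexity. {\em Proc. CCC}.

\bibitem[Chakaravarthy et~al.(2011)]{CPRAM}
Chakaravarthy VT, Pandit V, Roy S, Awasthi P, Mohania MK (2011) Decision trees for entity identification: Approximation algorithms and hardness results. {\em ACM Trans. Algorithms} 7(2).

\bibitem[Chawla et~al.(2023)]{CGMT23}
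Chawla S, Gergatsouli E, McMahan J, Tzamos C (2023) Approximating Pandora's box with correlations. {\em Proc. APPROX/RANDOM}.

\bibitem[Chawla et~al.(2020)]{CGTTZ}
Chawla S, Gergatsouli E, Teng Y, Tzamos C, Zhang R (2020) Pandora's box with correlations: Learning and approximation. {\em Proc. FOCS}.

\bibitem[Chekuri and Motwani(1999)]{CM99}
Chekuri C, Motwani R (1999) Precedence constrained scheduling to minimize sum of weighted completion times on a single machine. {\em Discrete Appl. Math.} 98:29--38.

\bibitem[Farhadi et~al.(2021)]{Farhadi}
Farhadi M, Gupta S, Sun S, Tetali P, Wigal MC (2021) Hardness and approximation of submodular minimum linear ordering problems. arXiv:2108.00914.

\bibitem[Feige(1998)]{Feige98}
Feige U (1998) A threshold of $\ln n$ for approximating set cover. {\em J. ACM} 45(4):634--652.

\bibitem[Feige et~al.(2004)]{FLT}
Feige U, Lov\'asz L, Tetali P (2004) Approximating min sum set cover. {\em Algorithmica} 40(4):219--234.

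\bibitem[Feige et~al.(1994)]{FRPU}
Feige U, Raghavan P, Peleg D, Upfal E (1994) Computing with noisy information. {\em SIAM J. Comput.} 23(5):1001--1018.

\bibitem[Grammel et~al.(2016)]{GHKL}
Grammel N, Hellerstein L, Kletenik D, Lin P (2016) Scenario submodular cover. {\em Proc. WAOA}.

\bibitem[Hellerstein et~al.(2019)]{HLP}
Hellerstein L, Lidbetter T, Pirutinsky D (2019) Solving zero-sum games using best-response oracles with applications to search games. {\em Oper. Res.} 67(3). arXiv:1704.02657.

\bibitem[Hyafil and Rivest(1976)]{HR76}
Hyafil L, Rivest RL (1976) Constructing optimal binary decision trees is NP-complete. {\em Inform. Process. Lett.} 5(1):15--17.

\bibitem[Kosaraju et~al.(1999)]{KPB99}
Kosaraju SR, Przytycka TM, Borgstrom R (1999) On an optimal split tree problem. {\em Proc. WADS}.

\bibitem[Li et~al.(2020)]{LLM20}
Li R, Liang P, Mussmann S (2020) A tight analysis of greedy yields subexponential time approximation for uniform decision tree. {\em Proc. SODA}.

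\bibitem[Lidbetter(2013)]{Lidbetter13}
Lidbetter T (2013) Search games with multiple hidden objects. {\em SIAM J. Control Optim.} 51(4):3056--3074.

\bibitem[Lund and Yannakakis(1994)]{LY94}
Lund C, Yannakakis M (1994) On the hardness of approximating minimization problems. {\em J. ACM} 41(5):960--981.

\bibitem[Munagala et~al.(2005)]{MBMW}
Munagala K, Babu S, Motwani R, Widom J (2005) The pipelined set cover problem. {\em Proc. ICDT}.

\bibitem[Navidi et~al.(2020)]{NKN20}
Navidi F, Kambadur P, Nagarajan V (2020) Adaptive submodular ranking and routing. {\em Oper. Res.} 68(3):856--877.

\bibitem[Raz(1998)]{Raz98}
Raz R (1998) A parallel repetition theorem. {\em SIAM J. Comput.} 27(3):763--803.

\bibitem[Sherali and Adams(1990)]{SA90}
Sherali HD, Adams WP (1990) A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. {\em SIAM J. Discrete Math.} 3(3):411--430.

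\end{thebibliography}

\end{document}
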